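# A Short Proof of the Threshold for Symmetric Recursive Reconstruction on Periodic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A random bit is broadcast, with error probability $\epsilon$ on each edge, down a tree made of $n$ generations of copies of a finite tree $T$. The $d\ge3$ leaves of $T$ lie at a common depth. The bit is then estimated by applying one rule to every copy of $T$, from the bottom up. For rules that treat the two bit values symmetrically, Mossel found the exact range of $\epsilon$ in which this can succeed, and showed that the rules which succeed throughout that range are the majority rules. We give a short, self-contained proof, including the critical case. An elementary inequality in three variables replaces both the domination lemma of Evans, Kenyon, Peres and Schulman and the separate analysis of regular trees. Two examples show that the symmetry assumption, which is tacit in the original paper, cannot be removed.

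## 1 Introduction and Main Results

Let $T$ be a finite tree with root $\rho$ and with $d$ leaves, all at depth $h$. Put $T_1=T$, and obtain $T_{n+1}$ by attaching a copy of $T_n$ to each leaf of $T$. Every vertex $v$ carries a label $X_v\in\{\pm1\}$. The root label is a fair sign, and the edges independently reverse the label with probability $\epsilon\in[0,1/2]$. We write $\theta=1-2\epsilon$.

The task is to guess the root label of $T_n$ from the leaf labels. With no restriction on the method, the threshold for keeping an advantage as $n\to\infty$ is $d\theta^{2h}=1$. See Evans, Kenyon, Peres and Schulman [3] for this result and its history. Mossel [5] determined the threshold for methods that pass a single bit upward from each copy of $T$.

**Definitions 1.1:**

1. An *algorithm* is a function $A:\{\pm1\}^d\to[-1,1]$. On input $y$ it returns a sign with mean $A(y)$, using fresh randomness at each call. The deterministic algorithms considered in [5] are those with values in $\{\pm1\}$.

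2. $A$ is *symmetric* if $A(-y)=-A(y)$ for all $y$. It is a *majority algorithm* if $A(y)$ is the sign of $y_1+\dots+y_d$ whenever this sum is nonzero.

3. $A^n$ is the procedure that estimates the root of each copy of $T$ in $T_n$, from the bottom up, by applying $A$ to the labels or estimates at its leaves. Let $r(T_n,A^n)$ be the probability that the final estimate is right. We say that $A$ *recursively solves* the reconstruction problem if $\inf_n r(T_n,A^n)>1/2$.

Let $U_1,\dots,U_d$ be independent fair signs, and set

$$m=\mathbf E|U_1+\dots+U_d|=2^{1-d}\Big\lceil \frac d2\Big\rceil\binom d{\lceil d/2\rceil}.$$

The closed form follows by summing $(2k-d)\binom dk=k\binom dk-(k+1)\binom d{k+1}$ over $k\ge d/2$. For $d\ge3$, Jensen's inequality gives $m\ge3/2$.

**Theorem 1.2 (Mossel [5]):** *Let $d\ge3$, and define $\epsilon_r\in(0,1/2)$ by $m(1-2\epsilon_r)^h=1$.*

1. *If $\epsilon<\epsilon_r$, every symmetric majority algorithm recursively solves the reconstruction problem.*
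2. *If $\epsilon\ge\epsilon_r$, no symmetric algorithm does.*
3. *A symmetric algorithm that is not a majority algorithm also fails for all $\epsilon<\epsilon_r$ sufficiently close to $\epsilon_r$.*

Deterministic symmetric majority algorithms exist for every $d$: let $y_1$ decide the ties.

The statement printed in [5] mentions neither $d\ge3$ nor symmetry, and it is false without either one. For $d\le2$ the only exception among symmetric algorithms is the noiseless case (Remark 1 in Section 4). Symmetry is used tacitly in Lemma 2.2 of [5]. Chen [2] pointed out that the analysis does not apply to asymmetric algorithms, and Jain, Koehler, Liu and Mossel [4] quote the result with the symmetry hypothesis. The sequence that [5] actually analyzes is defined for every algorithm, with arbitrary values at ties. Theorem 1.2 covers that sequence in full generality (Remark 2).

The difficulty lies in parts 2 and 3. The proof in [5] first treats regular trees, using Russo's formula and a concavity argument. It then passes to general $T$ by the domination lemma of [3], which constructs a noisy channel that simulates the leaves of $T$ from those of a tree of disjoint paths. Part 3 is obtained by following fixed points as $\epsilon\to\epsilon_r$.

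We instead compare the posterior mean of the root directly with a multiple of $U_1+\dots+U_d$. This needs no auxiliary tree, no channel and no analysis of the majority polynomial, and part 3 then follows by continuity.

Several ingredients are borrowed. The one-dimensional recursion and the percolation argument for part 1 are from [5]. Joining subtrees two at a time by Bayes' rule is standard; Borgs, Chayes, Mossel and Roch [1] use it to bound second moments. An approximate comparison of the posterior mean with an independent sum appears in [4, Lemma 5]. The function $w\mapsto\mathbf E|M+w|$ of a posterior mean $M$ is the $\beta$-curve of Yu and Polyanskiy [7]. They use it to prove a strict form of the domination lemma, and our triangle condition for strictness is in the spirit of their polygon condition. No result of these papers is assumed below.

Section 2 sets up the recursion, Section 3 proves part 1, and Section 4 proves parts 2 and 3. Section 5, which is not needed for the proof, shows that parts 1 and 2 both fail for asymmetric algorithms.

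## 2 The Recursive Function

Number the leaves of $T$ by $1,\dots,d$.

**Definition 2.1:** *For $s\in[-1,1]$, let $Y_1,\dots,Y_d$ be signs which, given the labeling of $T$, are independent with means $sX_1,\dots,sX_d$. For an algorithm $A$, put*

$$g(s)=\mathbf E[X_\rho A(Y)].$$

**Lemma 2.2:** *We have $g(s)=s\,G(\theta,s)$ for a polynomial $G$, and $G(\theta,0)=c_A\theta^h$, where*

$$c_A=\mathbf E[A(U)(U_1+\dots+U_d)]\le m.$$

*Equality holds exactly for majority algorithms.*

**Proof:** Given the labeling, $Y$ equals $y$ with probability $2^{-d}\prod_i(1+sX_iy_i)$. Taking $U$ independent of the labeling, we get

$$g(s)=\mathbf E\Big[X_\rho A(U)\prod_{i=1}^d(1+sX_iU_i)\Big].$$

This is a polynomial in $\theta$ and $s$. Its terms of degree 0 and 1 in $s$ are read off from $\mathbf EX_\rho=0$ and $\mathbf E[X_\rho X_i]=\theta^h$. The bound on $c_A$ and its equality case follow from $|A|\le1$. $\square$

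**Lemma 2.3:** *Let $A$ be symmetric.*

*(a) If $G(\theta,0)>1$ and $g>0$ on $(0,1]$, then $A$ recursively solves the reconstruction problem.*

*(b) If $G(\theta,s)<1$ for all $s\in(0,1]$, then it does not.*

**Proof:** Let $s_n=2r(T_n,A^n)-1$ and $s_0=1$. By symmetry, $A^n$ has the same success probability for both root labels. So, given the labels of the top copy of $T$ in $T_{n+1}$, the estimates at its leaves are independent with means $s_nX_i$. Hence $s_{n+1}=g(s_n)$.

(a) Choose $\eta\in(0,1)$ with $g(s)\ge s$ on $[0,\eta]$, and let $\delta=\min\{\eta,\min_{[\eta,1]}g\}>0$. Then $g$ maps $[\delta,1]$ into itself, so $s_n\ge\delta$ for all $n$.

(b) If $s_n\ge\delta>0$ for all $n$, then $s_{n+1}/s_n\le\max_{s\in[\delta,1]}G(\theta,s)<1$. This forces $s_n\to0$, a contradiction. $\square$

## 3 The Lower Bound

**Proof of Theorem 1.2, part 1:** Let $A$ be a symmetric majority algorithm and let $\epsilon<\epsilon_r$. Then $G(\theta,0)=m\theta^h>1$, so by Lemma 2.3(a) we need only show that $g(s)>0$ for $s\in(0,1]$.

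Generate the labeling by letting each vertex copy its parent with probability $\theta$ and take a fresh fair sign otherwise. Generate $Y_i$ from $X_i$ in the same way, with copying probability $s$. Running this with the same coins from the root labels $+1$ and $-1$ gives vectors $Y^+\ge Y^-$. A majority algorithm is nondecreasing in each coordinate, so $A(Y^+)\ge A(Y^-)$. With positive probability every step copies, and then the difference is 2. Thus

$$g(s)=\tfrac12\,\mathbf E[A(Y^+)-A(Y^-)]>0.\qquad\square$$

## 4 The Upper Bound

A random variable $V$ is *symmetric* if $V$ and $-V$ have the same law. Three numbers *form a triangle* if each is strictly less than the sum of the other two.

**Lemma 4.1:** *Let $V_1,V_2,W$ be independent symmetric random variables taking finitely many values, with $|V_1|,|V_2|\le1$. Then*

$$\mathbf E\,|V_1+V_2+W(1+V_1V_2)|\le\mathbf E\,|V_1+V_2+W|.$$

*The inequality is strict if $|V_1|,|V_2|,|W|$ form a triangle with positive probability.*

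**Proof:** Condition on $|V_1|=x$, $|V_2|=y$ and $|W|=w$, where without loss of generality $x\ge y$. Split according to whether the signs of $V_1$ and $V_2$ agree, and use $|u+v|+|u-v|=2\max\{|u|,|v|\}$. Both sides take the form

$$\begin{aligned}&\tfrac12\max\{x+y,\;w(1+\lambda)\}+\tfrac12\max\{x-y,\;w(1-\lambda)\}\\&\qquad=\max\Big\{x,\;\;w,\;\;\frac{x+y+w-\lambda w}2,\;\;\frac{x-y+w+\lambda w}2\Big\},\end{aligned}$$

with $\lambda=xy$ for the left side and $\lambda=0$ for the right side.

In both cases $0\le\lambda\le y$, so the fourth entry can be dropped. Indeed, for $w\le1$ it is at most the third, since $\lambda w\le y$. For $w\ge1$ it is at most the second, since $x-y\le1-\lambda$. What remains is nonincreasing in $\lambda$, which proves the inequality.

If $x,y,w$ form a triangle, then $xyw>0$ and $(x+y+w)/2>\max\{x,w\}$, so the inequality is strict. $\square$

**Proposition 4.2:** *For $\theta,s\in(0,1]$,*

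$$\mathbf E\,\big|\mathbf E[X_\rho\mid Y]\big|\le m\theta^hs,$$

*with strict inequality when $d\ge3$.*

**Proof:** For a set $B$ of leaves, let $Y_B=(Y_i)_{i\in B}$ and $M_B=\mathbf E[X_\rho\mid Y_B]$. Reversing all signs shows that $M_B$ is symmetric. For a partition $\pi$ of the leaves, put

$$\Psi(\pi)=\mathbf E\,\Big|\sum_{B\in\pi}M_B'\Big|,$$

where primes denote mutually independent copies. Let $a=\theta^hs$. Since $M_{\{i\}}=aY_i$, the partition into singletons has $\Psi=ma$. The partition with one block has $\Psi=\mathbf E|\mathbf E[X_\rho\mid Y]|$.

Pass from the first partition to the second by visiting the internal vertices from the bottom up. At each vertex, join the blocks below it, two at a time, until they form one block. We show that no join increases $\Psi$.

Suppose $B$ and $C$ are joined at a vertex $v$ of depth $j$. They lie below disjoint sets of children of $v$, so $X_\rho,Y_B,Y_C$ are independent given $X_v$. In particular, for $D=B$, $C$ and $B\cup C$ we have $M_D=\theta^jN_D$, where $N_D=\mathbf E[X_v\mid Y_D]$. By Bayes' rule, for $x=\pm1$,

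$$\mathbf P[X_v=x,\,y_B,\,y_C]=\tfrac12\,\mathbf P[y_B]\,\mathbf P[y_C]\,(1+xN_B)(1+xN_C).$$

Multiplying by $x+w$ and summing over $x$ gives, for every real $w$,

$$\mathbf P[y_B,y_C]\,(N_{B\cup C}+w)=\mathbf P[y_B]\,\mathbf P[y_C]\,\big(N_B+N_C+w(1+N_BN_C)\big).\tag{1}$$

Take absolute values and sum over $y_B$ and $y_C$:

$$\mathbf E\,|N_{B\cup C}+w|=\mathbf E\,|N_B'+N_C'+w(1+N_B'N_C')|.$$

Now apply Lemma 4.1 with $V_1=N'_B$, $V_2=N'_C$ and $W=\theta^{-j}\sum_D M'_D$, where $D$ runs over the other blocks. The left side of the lemma is $\theta^{-j}\Psi$ after the join, and the right side is $\theta^{-j}\Psi$ before it. So $\Psi$ does not increase. It strictly decreases if $|M'_B|$, $|M'_C|$ and $|\sum_DM'_D|$ can form a triangle.

It remains to find one such triangle when $d\ge3$. The first join is of two singletons. If $d$ is odd, the other $d-2$ terms can sum to $a$, which gives the triangle $(a,a,a)$.

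If $d$ is even, let $B$ be the pair made by the first join, at depth $j$. Comparing coefficients in (1) shows that when both its observations are $+1$, the value of $M_B$ is

$$c=\frac{2a}{1+a^2\theta^{-2j}}\in(0,2a).$$

If the second join is of $B$ and a singleton, the other $d-3$ terms can sum to $a$. If it is of two singletons, the other terms can sum to $c$, because the remaining $d-4$ singletons can cancel. Either way we get a triangle with sides $a,a,c$. $\square$

**Proof of Theorem 1.2, parts 2 and 3:** Since $|A|\le1$, we have $g(s)\le\mathbf E|\mathbf E[X_\rho\mid Y]|$. Proposition 4.2 therefore gives

$$G(\theta,s)<m\theta^h\qquad\text{for }\theta,s\in(0,1].\tag{2}$$

Also $g=0$ when $\theta=0$. If $\epsilon\ge\epsilon_r$, then $m\theta^h\le1$, and part 2 follows from Lemma 2.3(b).

Now suppose that $A$ is not a majority algorithm, and let $\theta_r=1-2\epsilon_r$. Then $G(\theta_r,s)<1$ on the whole compact interval $[0,1]$: for $s>0$ by (2), and for $s=0$ by Lemma 2.2. By uniform continuity of $G$, the same holds for all $\theta$ near $\theta_r$. Lemma 2.3(b) gives part 3. $\square$

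**Remarks:**

1. If $d\le2$, then $m=1$ and $\epsilon_r=0$. For $0<\epsilon<1/2$, Proposition 4.2 gives $G\le\theta^h<1$ on $(0,1]$, and for $\epsilon=1/2$ we have $g=0$. So no symmetric algorithm succeeds when $\epsilon>0$. At $\epsilon=0$, the algorithm $A(y)=y_1$ is always right.

2. Let $A$ be any algorithm, and let $\bar A(y)=(A(y)-A(-y))/2$. Thus $\bar A$ runs $A$ after a fair coin has decided whether to exchange the names of the two labels. It is symmetric, it has the same function $g$ as $A$, and it is a majority algorithm exactly when $A$ is. The function $R^\epsilon_A$ of [5] is $R_A^\epsilon(p)=(1+g(2p-1))/2$, so its $n$-th iterate at 1 equals $r(T_n,\bar A^n)$. Applying Theorem 1.2 to $\bar A$ gives all three conclusions for these iterates, for every $A$ and every choice of values at ties.

## 5 Discussion

We now show that parts 1 and 2 of Theorem 1.2 are false without symmetry. Both examples have $d=4$, so $m=3/2$. Let $p_n$ and $q_n$ be the probabilities that $A^n$ returns $+1$ when the root label is $+1$ and $-1$ respectively. Then $p_0=1$, $q_0=0$ and $r(T_n,A^n)=(1+p_n-q_n)/2$.

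### 5.1 Example of Failure Below the Threshold

The failure of majority with uneven tie-breaking was observed by Chen [2]. For a concrete case, let $h=1$, so that $\epsilon_r=1/6$, and let $A$ be majority with all ties sent to $-1$. With $F(p)=4p^3-3p^4$,

$$p_{n+1}=F\big((1-\epsilon)p_n+\epsilon q_n\big),\qquad q_{n+1}=F\big(\epsilon p_n+(1-\epsilon)q_n\big).$$

Take $\epsilon=0.16<\epsilon_r$. Then $p_1<0.88$ and $q_1<0.02$, so at the next step both arguments of $F$ are below $3/4$. Since $F(p)\le\frac{63}{64}p$ on $[0,3/4]$, both sequences tend to 0, and $A$ fails.

### 5.2 Example of Success Above the Threshold

Let two paths of length 11 leave the root, and let each fork into two paths of length 9. Then $h=20$. Number the leaves so that $\{1,2\}$ and $\{3,4\}$ are the pairs sharing a fork. Let $A$ return $+1$ exactly when $y_1=y_2=1$ or $y_3=y_4=1$. This is the AND–OR gate familiar from probability amplification (see Valiant [6]).

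**Claim:** *This algorithm recursively solves the reconstruction problem for some $\epsilon>\epsilon_r$.*

**Proof:** Write $p_n=\mu_n+\delta_n$ and $q_n=\mu_n-\delta_n$, and put $k_n=1-\mu_n^2-\theta^{18}\delta_n^2$. Given the root label $\pm1$, the two pairs of inputs are independent, and each differs from $(1,1)$ with probability $k_n\mp2\theta^{20}\mu_n\delta_n$. Hence $\mu_0=\delta_0=1/2$ and

$$\mu_{n+1}=1-k_n^2-4\theta^{40}\mu_n^2\delta_n^2,\qquad\delta_{n+1}=4\theta^{20}k_n\mu_n\delta_n.\tag{3}$$

In particular $\delta_n\ge0$. Let $\gamma=(\sqrt5-1)/2$, so that $1-\gamma^2=\gamma$. On the interval $I=[0.9791,\,0.9799]$ we have

$$\tfrac32\theta^{20}<1<4\gamma^2\theta^{20}.\tag{4}$$

The first inequality says that $\epsilon>\epsilon_r$.

The increasing function $H(p)=1-(1-p^2)^2$ fixes $\gamma$, and monotonicity of $A$ gives $H(q_n)\le q_{n+1}\le p_{n+1}\le H(p_n)$. So each of the conditions $p_n<\gamma$ and $q_n>\gamma$ persists once it holds. The two sets of $\theta\in I$ for which they eventually hold are therefore disjoint and relatively open. Iterating (3) at the endpoints of $I$ is a finite rational computation, with these rounded values:

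| $\theta$ | $(\mu_7,\delta_7)$ | $(\mu_{14},\delta_{14})$ | $(\mu_{21},\delta_{21})$ | outcome |
|---|---|---|---|---|
| $0.9791$ | $(0.594,\,0.225)$ | $(0.563,\,0.176)$ | $(0.13,\,0.07)$ | $p_{21}<\gamma$ |
| $0.9799$ | $(0.599,\,0.239)$ | $(0.626,\,0.191)$ | $(0.81,\,0.12)$ | $q_{21}>\gamma$ |

Both sets are thus nonempty. As $I$ is connected, some $\theta\in I$ belongs to neither, and for this $\theta$ we have $q_n\le\gamma\le p_n$ for all $n$.

It follows that $\mu_n\ge\gamma/2$ and $k_n\ge1-(p_n^2+q_n^2)/2\ge\gamma/2$. So $\delta_{n+1}\ge\delta_n/4$ by (3) and (4). Moreover $|\mu_n-\gamma|\le\delta_n$, which gives

$$\delta_{n+1}/\delta_n=4\gamma^2\theta^{20}+O(\delta_n)$$

uniformly in $n$. By (4), there is an $\eta\in(0,1/2)$ such that $\delta_{n+1}\ge\delta_n$ whenever $\delta_n\le\eta$. Therefore $r(T_n,A^n)=1/2+\delta_n\ge1/2+\eta/4$ for all $n$. $\square$

This example depends on a finely tuned value of $\epsilon$. We do not know whether an asymmetric algorithm can succeed on a whole interval of values above $\epsilon_r$.
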